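\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Ti}{\operatorname{int}\Theta}

\title{How Many Moments Does a Scoring Auction Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feffer (2024) shows that, with two sellers and a two-parameter additive cost function, equilibrium bids in a first-score auction depend either on two moments of the type distribution or on no finite set of moments. This paper extends the dichotomy and makes it quantitative. I allow $N$ symmetric sellers, types of any finite dimension, and nonseparable costs, subject to smoothness, monotonicity and single crossing in one coordinate. A fixed finite list of statistics of $r$ independent draws determines each type's bid if and only if the auction is a relabeled first-price auction and $r\ge N-1$. Two statistics then suffice. I also find how accurately a seller can bid after learning $n$ population means, chosen one after another. Over priors whose equilibrium satisfies a uniform second-order condition, the best worst-case error is zero, of exact order $n^{-2}$, or of exact order $n^{-1}$. Two derivative tests on the primitives, together with $N$, decide which case holds.
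\end{abstract}

\section{Introduction}

How much must a firm know about its industry in order to bid for a public contract? \citet{feffer} makes this question precise. Before a first-score auction, each seller may learn finitely many moments of the distribution from which costs are drawn. The auction has a \emph{coarse beliefs equilibrium} when these moments determine the bid he would make if the distribution were commonly known. Feffer's main theorem is that either two moments are enough or no finite number is.

That theorem concerns two sellers with costs $mq^\eta+f$, whose bids are differentiable functions of moments selected in advance. It is also a theorem about exact bids. It does not say whether an auction that fails the test is almost as easy to play as one that passes, nor whether some failures are worse than others. A designer choosing among imperfect formats needs to know both.

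\textbf{Results.} I study $N\ge2$ sellers with independent, identically distributed types of any finite dimension. Costs need not be separable. The profit from winning must be smooth, monotone, and single-crossing in one coordinate of the type (Assumption \ref{as}), and no score below the weakest type's break-even score is accepted.

Two properties organize the results. An auction is \emph{ordered} if types with the same break-even score have proportional profit functions. It is \emph{affine} if, in addition, relabeling the scores turns it into a standard first-price auction.

Theorem \ref{exact} settles exact implementation with moments selected in advance. It allows moments of any order $r$, meaning expectations of functions of $r$ independent types, and it places no regularity condition on how they are used. Finitely many suffice if and only if the auction is affine and $r\ge N-1$, in which case two suffice.

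Theorem \ref{rates} measures the failure. A seller now learns $n$ ordinary moments and may choose each after seeing the earlier answers. Over priors whose equilibrium satisfies a uniform second-order condition, the smallest worst-case error in his score is as follows.
\begin{center}
\begin{tabular}{lcc}
 & $N=2$ & $N\ge3$\\ \hline
Affine & $0$ for $n\ge2$ & order $n^{-2}$\\
Ordered, not affine & order $n^{-2}$ & order $n^{-2}$\\
Unordered & order $n^{-1}$ & order $n^{-1}$
\end{tabular}
\end{center}
Each rate comes with matching upper and lower bounds. In Feffer's model the middle row is empty. There, either two moments give the exact bid, or every use of $n$ moments leaves an error of at least $c/n$ at some prior. The lower bounds also apply to moments selected in advance, but I do not determine the exact rates under that restriction.

\textbf{Related literature.} The question, the moment technology and the two-or-infinity dichotomy are due to \citet{feffer}. So is one idea in the proof of Theorem \ref{exact}: the derivative of a bid with respect to the prior detects the set of types with which the bidder ties, and finitely many moments cannot follow this set as it moves. Feffer also suggests, without a formal argument, that his classification extends to more sellers if moments are taken under the distribution of the strongest rival. These are moments of order $N-1$. Theorem \ref{exact} proves the suggestion and shows that no lower order works.

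The reduction of quasilinear scoring auctions to one-dimensional auctions goes back to \citet{che} and \citet{ac}. For general rules I use the indirect profit function and first-order condition of \citet{hhnt}. The existence and uniqueness statements needed for the lower bounds are proved here.

The closest quantitative result I know is that of \citet{fghk}. For symmetric first-price auctions with continuous bids, they show that computing an $\varepsilon$-equilibrium takes on the order of $1/\varepsilon$ queries to the value distribution function. Their error is measured in payoffs and their types are scalar. I measure error in bids and allow arbitrary means as queries.

Several techniques come from numerical analysis. Hiding small bumps from a list of measurements is standard in information-based complexity \citep{tww}. \citet{kac} shows that integral information raises the attainable order for differential equations, and my bisection scheme follows \citet{bs}. Counting the statistics that determine a functional is also the subject of elicitation complexity \citep{fk}, where \citet{cfmw} consider several independent draws.

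\section{Model}

\subsection{The Designer and the Participants}

A buyer ranks contracts $(p,q)$ by a scoring rule $\Phi$ that is strictly decreasing in the price $p$. Quality $q$ may be a vector. Each of $N\ge2$ sellers proposes a contract and the best one is carried out, with ties broken uniformly. Write $\nu=N-1$.

Types lie in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. I write $\theta=(m,f)$, where $f$ is the last coordinate and $m$ is absent if $d=1$. Types are drawn independently from a prior $g$ in the set $\G$ of strictly positive densities on $\Theta$. The boundary has probability zero, and all statements about bids refer to interior types.

Let $\gamma(q,\theta)$ be the cost of quality $q$, and let $P(s,q)$ be the price at which $q$ earns the score $s$. The profit from winning with score $s$ is
\[u(s,\theta)=\max_q\{P(s,q)-\gamma(q,\theta)\}.\]
This maximization involves no beliefs, so I identify a bid with its score. The \emph{break-even score} $\beta(\theta)$ solves $u(\beta(\theta),\theta)=0$.

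\begin{assumption}\label{as}
The set $\beta(\Theta)$ is a compact interval, and $u$ is $C^\infty$ on a neighborhood of $\beta(\Theta)\times\Theta$. On $\beta(\Theta)\times\Theta$:
\begin{enumerate}
\item[(a)] $u_s<0$, $u_f<0$, and $u_{\theta_i}\le0$ for all $i$;
\item[(b)] the ratio $k=-u/u_s$ satisfies $k_f<0$ wherever $u\ge0$.
\end{enumerate}
\end{assumption}

I maintain this assumption throughout. Smoothness holds when primitives are smooth and optimal quality is a unique, interior, nondegenerate maximum over a compact set. If $f$ is an additive fixed cost, as in \citet{feffer}, then $k_f=1/u_s$ and (b) is automatic.

Bids are restricted to $\beta(\Theta)$. This imposes the usual boundary condition that the weakest type bids his break-even score. An \emph{equilibrium} is a symmetric pure Bayes--Nash equilibrium $s^*$, and $H$ denotes the distribution function of $s^*(\theta)$.

It is convenient to fix the units of scores once. Replacing $s$ by $-e^{-Ks}$ multiplies $u_{ss}+Ku_s$ by a positive factor to give the new second derivative. Taking $K$ large and rescaling, I may therefore assume
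\[\beta(\Theta)=[0,1],\qquad u_{ss}\le0.\]
This changes bid errors by bounded factors only. Now $k_s=-1+uu_{ss}/u_s^2\le-1$ wherever $u\ge0$. For $s>\beta(\theta)$, redefine $k(s,\theta)=\beta(\theta)-s$. Then $k$ is continuous and strictly decreasing in $f$, and for some constant $L$,
\begin{equation}\label{lip}
s'-s\le k(s,\theta)-k(s',\theta)\le L(s'-s)\qquad(s\le s').
\end{equation}

Let $D=\{(s,\theta):\theta\in\Ti,\ 0<s<\beta(\theta)\}$ be the set of profitable bids.

\begin{definition}
The auction is \textbf{ordered} if $u(s,\theta)=\alpha(\theta)U(s,\beta(\theta))$ on $D$ for some functions $\alpha>0$ and $U$, and \textbf{unordered} otherwise. It is \textbf{affine} if one can take $U(s,x)=w(x)-w(s)$, with $w$ smooth and strictly increasing on $[0,1]$.
\end{definition}

\subsection{Moments and Strategies}

\begin{definition}
A \textbf{moment of order $r$} is a function $M(g)=\E[\zeta(\theta_1,\dots,\theta_r)]$, where $\zeta$ is bounded and measurable and the $\theta_i$ are independent draws from $g$. An \textbf{ordinary moment} has order one.
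\end{definition}

An auction is \emph{implemented with $n$ moments of order $r$} if equilibria can be selected at all $g\in\G$ so that each type's bid is a function of $n$ such moments. Both the moments and the function may depend on the type, and the function is arbitrary. With $N=2$, $r=1$ and differentiable functions, this is Feffer's implementation in $n$-moment strategies.

In a \emph{sequential $n$-moment strategy}, each type learns at most $n$ ordinary moments, each chosen as a function of the earlier answers. He then bids an arbitrary function $\hat s$ of the answers.

\subsection{Regular Priors}

Where $H$ has a positive derivative, put $\lambda(s)=H(s)/(\nu H'(s))$. For $s<\beta(\theta)$, the derivative of expected profit $H(s)^\nu u(s,\theta)$ has the sign of $k(s,\theta)-\lambda(s)$. The next definition asks this difference to cross zero at a definite rate.

\begin{definition}
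Let $0<\kappa\le1$. An equilibrium is \textbf{$\kappa$-regular} if $H$ has support $[0,\bar s]$, has a continuous positive derivative on $(0,\bar s]$, and, for all $\theta\in\Ti$ and $s\in(0,\bar s]$,
\begin{equation}\label{reg}
k(s,\theta)-\lambda(s)\ \begin{cases}\ge\kappa(s^*(\theta)-s)&\text{if }s\le s^*(\theta),\\ \le\kappa(s^*(\theta)-s)&\text{if }s\ge s^*(\theta).\end{cases}
\end{equation}
The set of priors with such an equilibrium is $\G_\kappa$.
\end{definition}

By Lemma \ref{unique} below, a prior has at most one regular equilibrium. Denote it by $s^*(\cdot,g)$. The best accuracy available from $n$ moments is
\[\mathcal E_n=\inf_{\hat s}\ \sup_{\theta\in\Ti,\ g\in\G_\kappa}|\hat s(\theta,g)-s^*(\theta,g)|,\]
where the infimum is over sequential $n$-moment strategies.

\section{Characterization}

\begin{theorem}\label{exact}
Let Assumption \ref{as} hold, and let $N\ge2$ and $r\ge1$. If the auction is affine and $r\ge N-1$, it can be implemented with two moments of order $r$. Otherwise, some type's bid is not a function of any finite list of moments of order $r$, even on the priors in $\G_1$ whose equilibrium is unique.
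\end{theorem}

\begin{theorem}\label{rates}
Let Assumption \ref{as} hold, and let $0<\kappa\le1$. There are constants $c,C>0$, depending only on $u$, $\Theta$, $N$ and $\kappa$, such that:
\begin{enumerate}
\item[(i)] if the auction is affine and $N=2$, then $\mathcal E_n=0$ for all $n\ge2$;
\item[(ii)] for every other ordered auction, $cn^{-2}\le\mathcal E_n\le Cn^{-2}$ for all $n\ge1$;
\item[(iii)] for every unordered auction, $cn^{-1}\le\mathcal E_n\le Cn^{-1}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

Section \ref{s:test} shows how to recognize the classes, and Section \ref{s:eq} develops the facts about equilibrium that both theorems use. Sections \ref{s:exact} and \ref{s:rates} explain the two theorems in turn. Proofs are in the appendices.

\subsection{Testing the Class of an Auction}\label{s:test}

Write $\nabla$ for the gradient in $\theta$.

\begin{proposition}\label{test}
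\begin{enumerate}
\item[(a)] The auction is ordered if and only if $\nabla k_s$ is a multiple of $\nabla k$ at every point of $D$.
\item[(b)] It is affine if and only if $u_{ss}/u_s$ does not depend on $\theta$ on $D$.
\item[(c)] If $f$ is an additive fixed cost, every ordered auction is affine.
\end{enumerate}
\end{proposition}

\begin{corollary}
Suppose $f$ is an additive fixed cost. If $u_{ss}/u_s$ depends on $m$ on $D$, then $\mathcal E_n$ has order $n^{-1}$ for every $N$. If it does not, then $\mathcal E_2=0$ for $N=2$, and $\mathcal E_n$ has order $n^{-2}$ for $N\ge3$.
\end{corollary}

The tests are unaffected by the units of scores. As an example, take the price-quality ratio rule $\Phi=-p/q$ with $q>0$. It has a coarse beliefs equilibrium under Feffer's costs, but other costs put it in either of the other classes.
\begin{center}
\begin{tabular}{llll}
Cost & $\Theta$ & $u(s,\theta)$ & Class\\ \hline
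$mq^2+f$ & $[1,2]^2$ & $s^2/(4m)-f$ & affine\\
$(q+f)^2/2$ & $[2,3]$ & $s^2/2+sf$ & ordered, not affine\\
$q^2/2+mq+f$ & $[1,2]^2$ & $(s+m)^2/2-f$ & unordered
\end{tabular}
\end{center}

\subsection{Equilibrium Bidding}\label{s:eq}

The prior enters a regular equilibrium through the ordinary moments
\[\Gamma(s,\lambda)=\Prob_g(k(s,\theta)\le\lambda).\]
Level sets of $k(s,\cdot)$ are null and $g$ is positive. Hence $\Gamma$ is continuous, and it is strictly increasing in $\lambda$ wherever $0<\Gamma<1$. By \eqref{lip},
\begin{equation}\label{shift}
\Gamma(s,\lambda+s'-s)\le\Gamma(s',\lambda)\le\Gamma(s,\lambda+L(s'-s))\qquad(s\le s').
\end{equation}
By \eqref{reg}, a regular equilibrium satisfies
\begin{equation}\label{eqm}
H(s)=\Gamma(s,\lambda(s)),\qquad \nu H'(s)/H(s)=1/\lambda(s).
\end{equation}

\begin{lemma}\label{unique}
Let $H$ come from a regular equilibrium, and $\tilde H$ from any equilibrium at the same prior. Then $\tilde H\le H$, so there is at most one regular equilibrium. If $\lambda$ is nondecreasing, there is no other equilibrium at all.
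\end{lemma}

The lower bounds need priors that can be perturbed freely, and at which a given type bids near a given score.

\begin{lemma}\label{priors}
Fix $(s^\circ,\theta^\circ)\in D$ and a neighborhood of $s^\circ$. There are an open set $\Omega\subset\Ti$ containing $\theta^\circ$ and a prior $g_0$, smooth on $\Omega$, with the following property. Call $\phi\in C_c^\infty(\Omega)$ a \textbf{perturbation} if $\int\phi=0$, and \textbf{admissible} if also $|\phi|<g_0/2$ on $\Omega$. For admissible $\phi$, the prior $g_0+\phi$ has a unique equilibrium. It is $1$-regular, and $\theta^\circ$ bids in the given neighborhood. The bid of each type in $\Omega$ is smooth along finite-dimensional linear families of admissible perturbations.
\end{lemma}

Ordered auctions have a simpler description. Let $\theta(x)$ be the type with break-even score $x$ on the diagonal joining the lowest and highest corners of $\Theta$. We may take $U(s,x)=u(s,\theta(x))$. Since $U_s<0$, the identity $j(x,U(s,x))=U_x(s,x)$ for $s,x\in[0,1]$ defines a smooth function $j(x,v)$. Extend it to a smooth function with compact support in $\mathbb R^2$, and for $F>0$ set
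\[J(x,\Pi,F)=F^\nu j(x,\Pi/F^\nu).\]

\begin{lemma}\label{envelope}
Let the auction be ordered, and let $F$ be the distribution function of $\beta(\theta)$. In any equilibrium, a type with break-even score $x$ bids the score $s$ that solves $F(x)^\nu U(s,x)=\Pi(x)$, where
\begin{equation}\label{ode}
\Pi'(x)=J(x,\Pi(x),F(x)),\qquad\Pi(0)=0.
\end{equation}
Unless the auction is affine and $r\ge\nu$, there are $0<s<x<1$ such that $\partial_F^{r+1}J\ne0$ at $(x,F^\nu U(s,x),F)$ for all $F>0$.
\end{lemma}

The proof shows that in an ordered auction the seller with the highest break-even score wins at every prior. This implies Feffer's \emph{equilibrium invariance}, which in his model is equivalent to finite-moment implementation. By Theorem \ref{exact}, the equivalence fails for nonseparable costs such as the second example above.

\subsection{Exact Bids from Finitely Many Moments}\label{s:exact}

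The derivative of a moment of order $r$ is a polynomial of degree at most $r-1$ in the prior. This limits how the derivative of a bid can vary, even if the function applied to the moments is not assumed continuous.

\begin{lemma}\label{rank}
Let $\mathcal V$ be a linear space of perturbations. Let $S(\phi)$ be a real function of $n$ moments of order $r$ of $g_0+\phi$, smooth on the admissible part of each finite-dimensional subspace of $\mathcal V$. Fix $\phi_1,\dots,\phi_\ell\in\mathcal V$. The derivatives of $S$ at the admissible points $\sum_it_i\phi_i$, viewed as linear functionals on $\mathcal V$, span a space of dimension at most $n\binom{\ell+r-1}{r-1}$.
\end{lemma}

In an unordered auction, the set of types with which a bidder ties rotates as the prior moves along a line. This violates the bound with $\ell=1$. In an ordered auction the set is fixed, but if $\partial_F^{r+1}J\neq0$ the derivatives span at least $\binom{\ell+r-1}{r}$ dimensions. This violates the bound once $\ell>nr$.

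\subsection{Approximate Bids from Finitely Many Moments}\label{s:rates}

\begin{proposition}\label{upper}
In every auction, some sequential $n$-moment strategy has error at most $C/n$ on $\G_\kappa$. In an ordered auction, some such strategy has error at most $C/n^2$ relative to every equilibrium of every prior in $\G$.
\end{proposition}

\begin{proposition}\label{lower}
Suppose the auction is not affine, or $N\ge3$. There are a type $\theta^\dagger$, a prior $g_0\in\G_1$ and a constant $c>0$ with the following property. For every $n$ and any $n$ ordinary moments, some $g\in\G_1$ agrees with $g_0$ on these moments and satisfies
\[|s^*(\theta^\dagger,g)-s^*(\theta^\dagger,g_0)|\ge\begin{cases}cn^{-2}&\text{if the auction is ordered,}\\ cn^{-1}&\text{if it is unordered.}\end{cases}\]
Both priors have unique equilibria.
\end{proposition}

The two rates have a simple source. A bounded ripple in the density with wavelength $1/n$ can be hidden from $n$ moments. It changes distribution functions by order $1/n$, and its first-order effect on stronger types averages out. In an ordered auction, what remains is the square of that change. In an unordered auction, the ripple also tilts the sets of tied types by order $1/n$. The tilt moves some types up the ranking and others down. If the ripple puts extra density on one group and removes it from the other, the net effect has order $1/n$.

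\begin{proof}[Proof of Theorem \ref{rates}]
Part (i) follows from Theorem \ref{exact} and the uniqueness implied by Lemma \ref{envelope}. The upper bounds are Proposition \ref{upper}. For the lower bounds, take any sequential strategy and apply Proposition \ref{lower} to the moments that $\theta^\dagger$ requests at $g_0$. At $g$ he receives the same answers, so he makes the same requests and the same bid. At one of the two priors, his error is at least half the gap.
\end{proof}

\section{Discussion}

\textbf{Open-ended research.} The prior $g_0$ in Proposition \ref{lower} does not depend on $n$. So outside the two-seller affine case, a seller cannot guarantee an exact bid even if he may keep requesting ordinary moments and decide for himself when to stop.

\textbf{Number of sellers.} With three or more sellers, no auction satisfying Assumption \ref{as} can be implemented with finitely many ordinary moments. The exact criterion then no longer separates formats, but the approximate one does. On $\G_\kappa$, accuracy $\varepsilon$ takes on the order of $\varepsilon^{-1/2}$ sequential moments in an ordered auction and $\varepsilon^{-1}$ in an unordered one.

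\textbf{What remains open.} The first strategy in Proposition \ref{upper} consults $\Gamma$ only on a two-dimensional grid. Learning the whole grid gives error $O(n^{-1/2})$ on $\G_\kappa$ from $n$ moments selected in advance. I do not know the best rate for such moments. For unordered auctions, I also prove no upper bound at priors without a regular equilibrium.

\appendix

\section{Proofs from Section \ref{s:test}}

\begin{proof}[Proof of Proposition \ref{test}]
The function $\beta$ is smooth, with $\nabla\beta=-\nabla u/u_s$. It is nonincreasing in each coordinate and has $\beta_f<0$. So it equals $1$ at the lowest corner of $\Theta$ and $0$ at the highest, and $\theta(x)$ is well defined and smooth on $[0,1]$.

For $0<x<1$, the hypersurface $\{\theta\in\Ti:\beta(\theta)=x\}$ is connected. Indeed, $\beta$ decreases strictly along the broken line from the lowest corner through an interior point to the highest corner. Sending the point to the place on this line where $\beta=x$ is a continuous retraction of $\Ti$ onto the hypersurface.

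(a) If the auction is ordered, then $k(s,\theta)=k(s,\theta(\beta(\theta)))$. Both $\nabla k\neq0$ and $\nabla k_s$ are therefore multiples of $\nabla\beta$. Conversely, if $\partial_s\nabla k$ is always a multiple of $\nabla k$, the direction of $\nabla k(s,\theta)$ is constant for $0<s\le\beta(\theta)$. At $s=\beta(\theta)$ this gradient is $\nabla\beta$. Hence $k(s,\cdot)$ is constant on each hypersurface $\{\beta=x\}$ with $x>s$. Since $\partial_s\log u=-1/k$, the types on it have proportional profits.

(b) In an affine auction $u_{ss}/u_s=w''/w'$. Conversely, if the ratio is independent of $\theta$, it agrees by continuity with its value at $\theta(1)$. Then $u_s(s,\theta)=\alpha(\theta)u_s(s,\theta(1))$ on $D$ for some $\alpha>0$. Integrate from $s$ to $\beta(\theta)$ and take $w=-u(\cdot,\theta(1))$.

(c) Let $\rho=u_{ss}/u_s$. Then $k_s=-1-k\rho$, so $\nabla k_s=-\rho\nabla k-k\nabla\rho$. In an ordered auction, $\nabla\rho$ is thus a multiple of $\nabla k$. With an additive fixed cost, $\rho_f=0\ne k_f$, which forces $\nabla\rho=0$. The set $\{\theta\in\Ti:\beta(\theta)>s\}$ is connected, since each of its points is joined to the diagonal within a level set. Now apply (b).
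\end{proof}

\section{Proofs from Section \ref{s:eq}}\label{app:eq}

I first record some facts about any equilibrium. The score $0$ never loses money, so a type who wins with positive probability bids at most $\beta(\theta)$. If $H$ had an atom at $s$, almost every type bidding $s$ would have $\beta(\theta)>s$ and would gain by bidding slightly more. So $H$ is continuous and $H(0)=0$. Almost every type then wins with positive probability, which gives
\begin{equation}\label{basic}
H(s)\ge\Prob(\beta\le s)=\Gamma(s,0)>0\qquad(s>0).
\end{equation}
Consequently every interior type earns a positive profit and bids in $(0,\beta(\theta))$.

\begin{proof}[Proof of Lemma \ref{unique}]
By \eqref{reg}, the best response to $H$ is unique. It is therefore enough to compare score distributions.

\emph{Step 1: $\tilde H\le H$.} Fix $\eta>0$. Suppose the continuous function $R(s)=\tilde H(s)/H(s+\eta)$ has a maximum $R(t)>1$ on $[0,1]$. Then $t+\eta<\bar s$. Take a type with $s^*(\theta)>t+\eta$. For $s\le t$,
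\[k(s,\theta)\ge k(s+\eta,\theta)>\lambda(s+\eta),\]
so $H(s+\eta)^\nu u(s,\theta)$ is positive and strictly increasing on $[0,t]$. Multiplying by $R(s)^\nu\le R(t)^\nu$ shows that, against $\tilde H$, this type strictly prefers $t$ to every lower score. Hence $\tilde H(t)\le H(t+\eta)$, a contradiction. Let $\eta\to0$.

\emph{Step 2: equality when $\lambda$ is nondecreasing.} Since $H(0)=0$, the integral of $1/\lambda$ diverges at $0$, so $\lambda(0+)=0$. Thus $s\mapsto s+\lambda(s)$ maps $(0,\bar s)$ increasingly onto an interval $(0,\bar x)$. Define
\[V(x)=\max_{t\in[0,1]}(x-t)H(t)^\nu,\qquad\tilde V(x)=\max_{t\in[0,1]}(x-t)\tilde H(t)^\nu.\]
Both functions are Lipschitz and vanish at $0$. Fix $s\in(0,\bar s)$ and $x=s+\lambda(s)$. Differentiation shows that $s$ is the unique maximizer for $V(x)$. Let $t\in(0,x)$ be a maximizer for $\tilde V(x)$.

A type with $k(t,\theta)<x-t$ bids at most $t$ against $\tilde H$. This is clear if $\beta(\theta)\le t$. Otherwise, for $t<s'<\beta(\theta)$, concavity gives
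\[\frac{u(s',\theta)}{u(t,\theta)}\le1-\frac{s'-t}{k(t,\theta)}<\frac{x-s'}{x-t}\le\frac{\tilde H(t)^\nu}{\tilde H(s')^\nu}.\]
So $\tilde H(t)\ge\Gamma(t,x-t)$. If $t<s$, then $x-t>\lambda(t)$ and $\Gamma(t,x-t)>H(t)$, contradicting Step 1. Hence $t\ge s$, and \eqref{shift} gives $\tilde H(t)\ge\Gamma(s,x-s)=H(s)$.

At points of differentiability, $\tilde V'(x)=\tilde H(t)^\nu\ge H(s)^\nu=V'(x)$. So $\tilde V\ge V$ on $(0,\bar x)$, and
\[V(x)\le(x-t)\tilde H(t)^\nu\le(x-t)H(t)^\nu\le V(x).\]
This forces $t=s$ and $\tilde H(s)=H(s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{priors}]
Put $\lambda_1=k(s^\circ,\theta^\circ)/2$. Let $\Omega$ and $\Omega_-$ be the parts of $\Ti$ where $k(s^\circ,\cdot)$ is above and below $\lambda_1$. The prior will give $\Omega$ a small mass $\epsilon$.

\emph{Weak types.} Set $\lambda(s)=\lambda_1s/s^\circ$ on $[0,s^\circ]$. For $\theta\in\Omega_-$, the equation $k(s,\theta)=\lambda(s)$ has a unique root in $(0,s^\circ)$. The root is smooth in $\theta$, with nonzero derivative in $f$. It takes every value $s\in(0,s^\circ)$, because $k(s,\cdot)$ takes both negative values and values above $\lambda_1$ on $\Ti$. The image of Lebesgue measure under the root is therefore equivalent to Lebesgue measure on $(0,s^\circ)$. Reweighting, choose $g_0>0$ on $\Omega_-$ so that the types with root at most $s$ have mass
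\[(1-\epsilon)(s/s^\circ)^{s^\circ/(\nu\lambda_1)}.\]
Then \eqref{eqm} holds on $(0,s^\circ]$.

\emph{Strong types.} Take a smooth $\omega\ge0$ on $\mathbb R^d$ that is positive exactly on $\Ti$, with $\int_\Omega\omega=1$. Set $g_0=\epsilon\omega$ on $\Omega$. For admissible $\phi$, $s\ge s^\circ$ and $\lambda\ge\lambda_1$, the prior $g_0+\phi$ has
\[\Gamma(s,\lambda)=1-\int_{k(s,\theta)>\lambda}(\epsilon\omega+\phi)\,d\theta\ \ge\ 1-\epsilon.\]
Using $k$ as a coordinate in place of $f$ shows that this expression is smooth in $(s,\lambda)$. It also shows that $0\le\Gamma_s,\Gamma_\lambda\le C\epsilon$ uniformly in $\phi$, and that $\Gamma_\lambda>0$ when $\{k(s,\cdot)=\lambda\}$ meets $\Ti$. Take $\epsilon$ so small that
\begin{equation}\label{den}
\Gamma-\nu\lambda\Gamma_s\ge1/2\qquad\text{for }\lambda_1\le\lambda\le\max k.
\end{equation}
On $[\lambda_1,\max k]$, solve
\[\sigma'(\lambda)=\frac{\nu\lambda\Gamma_\lambda}{\Gamma-\nu\lambda\Gamma_s}\bigg|_{(\sigma(\lambda),\lambda)},\qquad\sigma(\lambda_1)=s^\circ.\]
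Equivalently,
\begin{equation}\label{curve}
\nu\frac{d}{d\lambda}\log\Gamma(\sigma(\lambda),\lambda)=\frac{\sigma'(\lambda)}{\lambda}.
\end{equation}
Since $0\le\sigma'\le C\epsilon$, for small $\epsilon$ the solution stays below $1$ and in the given neighborhood of $s^\circ$.

Let $\bar\lambda$ solve $\lambda=\max_\theta k(\sigma(\lambda),\theta)$, and put $\bar s=\sigma(\bar\lambda)$. We have $\sigma'>0$ on $[\lambda_1,\bar\lambda)$. So the inverse of $\sigma$ extends $\lambda(s)$ to a continuous increasing function on $[0,\bar s]$.

\emph{Equilibrium.} Let each type bid the unique root of $k(s,\theta)=\lambda(s)$. The score distribution is $\Gamma(s,\lambda(s))$, and it satisfies \eqref{eqm} by \eqref{curve}. By \eqref{lip}, condition \eqref{reg} holds with $\kappa=1$. Scores above $\bar s$ or above $\beta(\theta)$ cannot help, so every type is best responding. Lemma \ref{unique} gives uniqueness.

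A type $\theta\in\Omega$ bids $\sigma(y(\theta))$, where $y(\theta)\in(\lambda_1,\bar\lambda)$ solves
\[k(\sigma(y),\theta)=y.\]
Since $1-\sigma'k_s\ge1$, the implicit function theorem and smooth dependence of $\sigma$ on parameters give the last claim.
\end{proof}

\textbf{A comparison formula.} Take two priors of the form given in Lemma \ref{priors}. Let the first have functions $\Gamma,\sigma$. Let the second exceed it by $\phi$ and have functions $\tilde\Gamma,\sigma+e$. Put
\[\Delta(\lambda,e)=\int_{k(\sigma(\lambda)+e,\theta)\le\lambda}\phi\,d\theta,\qquad Z(\lambda)=\int_{\lambda_1}^\lambda\frac{e(t)}{t^2}\,dt.\]
By \eqref{curve}, the function $\nu\log\Gamma(\sigma,\lambda)-\sigma/\lambda$ has derivative $\sigma/\lambda^2$. Its value at $\lambda_1$ is the same for both priors. Subtracting gives
\begin{equation}\label{logid}
\nu\log\tilde\Gamma(\sigma+e,\lambda)-\nu\log\Gamma(\sigma,\lambda)-e/\lambda=Z.
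\end{equation}
Hence
\begin{equation}\label{comp}
\Delta(\lambda,e)=\Gamma(\sigma,\lambda)\exp\!\Big(\frac{Z+e/\lambda}{\nu}\Big)-\Gamma(\sigma+e,\lambda)=ae+bZ+O(e^2+Z^2).
\end{equation}
Here $a=\Gamma/(\nu\lambda)-\Gamma_s$ and $b=\Gamma/\nu$, evaluated at $(\sigma(\lambda),\lambda)$, are smooth and positive. Finally, since $e=\lambda^2Z'$, there is a smooth positive kernel $G$, depending only on the first prior, such that
\begin{equation}\label{green}
Z(\lambda)=\int_{\lambda_1}^\lambda G(\lambda,t)\,(ae+bZ)(t)\,dt.
\end{equation}

\begin{proof}[Proof of Lemma \ref{envelope}]
Write $k(s,\theta)=K(s,\beta(\theta))$ on $D$. Since $k_f$ and $\beta_f$ are negative, $K_x>0$. Thus $\partial_x\partial_s\log U=K_x/K^2>0$ for $0<s<x<1$.

Suppose types with break-even scores $x<x'$ bid $s>s'$ respectively. Optimality gives
\[\frac{U(s,x)}{U(s',x)}\ge\frac{H(s')^\nu}{H(s)^\nu}\ge\frac{U(s,x')}{U(s',x')},\]
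which contradicts the sign of the cross derivative. So bids increase weakly with $\beta$. As $H$ and $F$ are continuous, $H(s^*(\theta))=F(\beta(\theta))$.

The function $\Pi(x)=\max_sH(s)^\nu U(s,x)$ is Lipschitz and vanishes at $0$. At the bid $s$ of a type with break-even score $x$, it equals $F(x)^\nu U(s,x)$. Where it is differentiable, its derivative is $F(x)^\nu U_x(s,x)$. This is \eqref{ode}. The solution is unique because $J_\Pi=j_v$ is bounded.

For the last claim, note that $\partial_F^{r+1}J$ is a power of $F$ times a function of $(x,\Pi/F^\nu)$. Suppose it vanishes whenever $0<x<1$ and $0<\Pi/F^\nu<U(0,x)$. Then $J(x,1,F)$ is a polynomial in $F$ of degree at most $r$ for $F^\nu>1/U(0,x)$. As $F\to\infty$,
\[J(x,1,F)=j(x,0)F^\nu+j_v(x,0)+o(1).\]
The remainder is a polynomial, so it is zero. Since $j(x,0)=U_x(x,x)=-U_s(x,x)>0$, we get $r\ge\nu$.

We also get $U_x=j(x,0)+j_v(x,0)U$ for $0<s<x<1$, so $\partial_x\log|U_s|=j_v(x,0)$ does not depend on $s$. Thus $U_s(\cdot,x)$ is a positive multiple of $U_s(\cdot,1)$ on $(0,x)$. The auction is affine by Proposition \ref{test}(b).
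\end{proof}

\section{Proofs from Section \ref{s:exact}}\label{app:exact}

\begin{proof}[Proof of Lemma \ref{rank}]
Take finitely many points of the family at which the derivatives of $S$ are independent. Choose a finite-dimensional space $E\subset\mathcal V$ that contains the $\phi_i$ and on which these derivatives remain independent. On $E$, the moments form a polynomial map $M=(M^1,\dots,M^n)$ of degree at most $r$.

The set where $dM$ has maximal rank is open and dense in $E$. Translate all the chosen points by one small $\phi'\in E$ so that they lie in this set, remain admissible, and still have independent derivatives.

Near each translated point, the constant rank theorem shows that the level set of $M$ is a manifold with tangent space $\ker dM$. Since $S$ is constant on it, $dS$ lies in the span of $dM^1,\dots,dM^n$ at that point. At $\phi'+\sum_it_i\phi_i$, each of these differentials is a polynomial in $t$ of degree at most $r-1$. Their $n\binom{\ell+r-1}{r-1}$ coefficients therefore span a space containing all the chosen derivatives.
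\end{proof}

The following two setups are used here and in Appendix \ref{app:rates}.

\textbf{Unordered setup.} By Proposition \ref{test}(a), $\nabla k$ and $\nabla k_s$ are independent at some $(s^\circ,\theta^\circ)\in D$. In particular $d\ge2$. Use Lemma \ref{priors} to choose $g_0$ so that they are also independent at $(s^*(\theta^\circ,g_0),\theta^\circ)$.

\textbf{Ordered setup.} Suppose the auction is ordered, and either it is not affine or $r<\nu$. Let $(s^\circ,x^\circ)$ be the point given by Lemma \ref{envelope}, and put $\theta^\circ=\theta(x^\circ)$. Use Lemma \ref{priors} to choose $g_0$, with functions $F_0$ and $\Pi_0$, so that $\partial_F^{r+1}J(x,\Pi_0(x),F_0(x))\ne0$ at $x=x^\circ$.

Near $x^\circ$ we have $F_0(x)=\Gamma(s^\circ,K(s^\circ,x))$, so $F_0$ and $\Pi_0$ are smooth there. Fix a small compact interval $I$ around $x^\circ$ on which they are smooth and the derivative above does not vanish. Let $x^\dagger=\max I$ and $\theta^\dagger=\theta(x^\dagger)$.

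Use $(x,m)$, with $x=\beta(\theta)$, as coordinates near $\theta^\circ$. Fix a smooth $\chi(m)$ with small support and integral one, omitted if $d=1$. For smooth $A$ supported inside $I$, the perturbation
\[\phi\,d\theta=A'(x)\chi(m)\,dx\,dm\]
changes $F_0$ to $F_0+A$. It is admissible when $\sup|A'|$ is small. It leaves $F(x^\dagger)$ unchanged, so $\Pi(x^\dagger)=F_0(x^\dagger)^\nu U(s^*(\theta^\dagger),x^\dagger)$ is a fixed Lipschitz function of the bid of $\theta^\dagger$.

\begin{proof}[Proof of Theorem \ref{exact}]
\emph{Affine auctions with $r\ge\nu$.} On profitable bids, payoffs are positive multiples of those in a first-price auction with values $w(\beta(\theta))$ and bids $w(s)$. In that auction it is an equilibrium to bid the expected highest rival value, conditional on its being below one's own \citep{rs}. If $B$ is the largest break-even score among $\nu$ independent types, this reads
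\[w(s^*(\theta))=\frac{\E[w(B)\mathbf 1\{B\le\beta(\theta)\}]}{\Prob(B\le\beta(\theta))}.\]
The numerator and denominator are moments of order $\nu$, hence also of order $r$.

\emph{Unordered auctions.} In the unordered setup, let $S$ be the bid of $\theta^\circ$. Fix any admissible base point, with functions $\sigma$ and $y$, and put $\lambda^\circ=y(\theta^\circ)$. Differentiating \eqref{comp} in a direction $\phi$ gives $a\dot e+b\dot Z=\int_{y\le\lambda}\phi$. Differentiating $S=\sigma(k(S,\theta^\circ))$ gives $(1-\sigma'k_s)\,dS(\phi)=\dot e(\lambda^\circ)$. By \eqref{green}, $dS(\phi)$ is a positive constant times
\[\int_\Omega\mathbf 1\{y(\theta)\le\lambda^\circ\}\Big(1-b(\lambda^\circ)\int_{y(\theta)}^{\lambda^\circ}G(\lambda^\circ,t)\,dt\Big)\phi(\theta)\,d\theta.\]
The kernel of this integral jumps across the hypersurface
\[\Sigma_S=\{\theta\in\Omega:k(S,\theta)=k(S,\theta^\circ)\}\]
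and is continuous elsewhere. In particular it is not constant, so at $g_0$ some perturbation $\phi_1$ has $dS(\phi_1)\ne0$.

Along $g_0+t\phi_1$, for small $t$, the bid $S$ is strictly monotone. The direction of the normal $\nabla k(S,\theta^\circ)$ has nonzero derivative in $S$. So the hypersurfaces $\Sigma_S$ pass through $\theta^\circ$ with distinct tangent planes. Among finitely many of them, each therefore has a point lying on none of the others.

Suppose a linear combination of the corresponding derivatives vanishes on all perturbations. The same combination of kernels is then almost everywhere constant on $\Omega$. It has no jumps, so every coefficient is zero. The derivatives along the line thus span an infinite-dimensional space. By Lemma \ref{rank} with $\ell=1$, $S$ is not a function of finitely many moments of order $r$.

\emph{The remaining ordered auctions.} In the ordered setup, suppose the bid of $\theta^\dagger$ is a function of $n$ moments of order $r$. Then so is $S=\Pi(x^\dagger)$. Linearizing \eqref{ode} gives
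\[dS(A)=\int_I\Xi A\,dx,\qquad\Xi(x)=J_F(x,\Pi(x),F(x))\exp\int_x^{x^\dagger}J_\Pi.\]
Take $\ell>nr$. Choose $\psi_1,\dots,\psi_\ell\in C_c^\infty(\mathbb R)$ with $\psi_i(\xi)=\xi^{(r+1)^i}$ on $[0,1]$. The monomials $\psi^\mu=\prod_i\psi_i^{\mu_i}$ of degree $|\mu|=r$ are distinct powers of $\xi$ there, so they are independent. For small $h$, consider the family
\[F=F_0+\sum_it_i\psi_i((x-x^\circ)/h).\]
By Lemma \ref{rank}, its kernels $\Xi$ lie in a space of functions of dimension at most $n\binom{\ell+r-1}{r-1}$. That space also contains their derivatives $\partial_t^\mu\Xi$ at $t=0$.

Each $t$-derivative of $\Pi$ of order $1,\dots,r$ is uniformly $O(h)$ at $t=0$. Indeed, by induction on the order, it solves a linear equation with zero initial value whose source is bounded, and is $O(h)$ outside an interval of length $O(h)$. The derivatives of the exponential factor are $O(h)$ for the same reason. So for $|\mu|=r$, as $h\to0$,
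\[\partial_t^\mu\Xi(x^\circ+h\xi)\longrightarrow\psi^\mu(\xi)\;\partial_F^{r+1}J(x^\circ,\Pi_0(x^\circ),F_0(x^\circ))\exp\int_{x^\circ}^{x^\dagger}J_\Pi.\]
The limits are independent, which is witnessed by a nonzero determinant of values at finitely many $\xi$. Hence the functions $\partial_t^\mu\Xi$ are independent for small $h$. Their number is
\[\binom{\ell+r-1}{r}=\frac\ell r\binom{\ell+r-1}{r-1}>n\binom{\ell+r-1}{r-1},\]
a contradiction.
\end{proof}

\section{Proofs from Section \ref{s:rates}}\label{app:rates}

\begin{proof}[Proof of Proposition \ref{upper}]
It suffices to obtain the stated errors with $O(n)$ moments.

\emph{General auctions: the strategy.} The seller solves \eqref{eqm} approximately, moving upward in $s$. Let $h=1/n$ and $s_i=ih$. He keeps an estimate $\hat H$, initially $0$. At each $s_i$ with $i\ge1$, he raises it to $\Gamma(s_i,0)$ if it is lower. On $[s_i,s_{i+1})$ he lets $\hat H'=\hat H/(\nu\hat\lambda)$, where $\hat\lambda(s)$ is the positive multiple of $h$ with
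\begin{equation}\label{track}
\Gamma(s_i,\hat\lambda-h)\le\hat H(s)<\Gamma(s_i,\hat\lambda).
\end{equation}
He stops when $\hat H=1$, which happens by $s=1$ because $\Gamma(1,0)=1$. Type $\theta$ bids the first $s\ge h$ with $k(s,\theta)\le\hat\lambda(s)$, or the stopping point if there is none.

Between grid points, $\hat\lambda$ rises in steps of $h$, and each step takes one new value of $\Gamma$. At a grid point, \eqref{shift} shows that $\hat\lambda$ does not rise and falls by at most $(L+1)h$, so updating it takes $O(1)$ values. Since $0<\hat\lambda\le\max k+h$, there are $O(n)$ steps in all.

\emph{General auctions: the error.} Let $\tau(s)\in(0,\bar s]$ solve $H(\tau)=\hat H(s)$. Apart from finitely many switching times, $\tau'=\lambda(\tau)/\hat\lambda$. I claim that
\[s-2h\le\tau(s)\le s.\]
By \eqref{basic}, this holds at $s=h$ and is preserved when $\hat H$ is raised. If $\tau\ge s$, then
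\[\Gamma(\tau,\hat\lambda)\ge\Gamma(s_i,\hat\lambda)>\hat H=\Gamma(\tau,\lambda(\tau)),\]
so $\tau'<1$. If $\tau\le s-2h$, then $\tau\le s_i-h$, and \eqref{shift} gives
\[\Gamma(\tau,\hat\lambda)\le\Gamma(s_i,\hat\lambda-h)\le\Gamma(\tau,\lambda(\tau)).\]
Strict monotonicity of $\Gamma$ then gives $\tau'\ge1$. This proves the claim.

Now \eqref{shift} and \eqref{track} yield $|\hat\lambda(s)-\lambda(\tau)|\le(2L+1)h$. Hence
\[k(s,\theta)-\hat\lambda(s)=k(\tau,\theta)-\lambda(\tau)+O(h).\]
By \eqref{reg}, this is positive for $s<s^*(\theta)-Ch$ and negative for $s>s^*(\theta)+Ch$, where $C$ depends only on $L$ and $\kappa$. The stopping point is at least $\bar s\ge s^*(\theta)$. So the bid is within $O(h)$ of $s^*(\theta)$.

\emph{Ordered auctions: the strategy.} Let $x_0=\beta(\theta)$. Values of $F$ and averages of $F$ over intervals are ordinary moments. The seller first learns $F(x_0)$. Dividing $F$ by $F(x_0)$ and $\Pi$ by $F(x_0)^\nu$ preserves \eqref{ode}, so assume $F(x_0)=1$. His equilibrium bid then solves $U(s,x_0)=\Pi(x_0)$. As $|U_s|$ is bounded below, it suffices to estimate $\Pi(x_0)$.

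For an interval $Q$, let $d_Q$ be the increment of $\sqrt F$ on $Q$. Split $[0,x_0]$ into $n$ equal cells, and keep bisecting any cell with $|Q|d_Q^2>n^{-3}$. A cell of generation $i\ge0$ is bisected only if $d_Q>2^{i/2}/n$, so there are at most $n2^{-i/2}$ such cells. The final partition has at most $5n$ cells.

Let $\bar F$ equal the average of $F$ on each cell. Finding it takes at most $10n$ moments in all. The estimate is $\hat\Pi(x_0)$, where $\hat\Pi'=J(x,\hat\Pi,\bar F)$ and $\hat\Pi(0)=0$.

\emph{Ordered auctions: the error.} We have $J_F=\nu F^{\nu-1}(j-vj_v)$ at $v=\Pi/F^\nu$, and $j$ has compact support. So for $0<F\le1$,
\[|J|\le CF,\qquad|J_\Pi|,|J_F|,|J_{Fx}|\le C,\qquad|J_{FF}|,|J_{F\Pi}|\le C/F.\]
Let $T(x)=J(x,\Pi,F)-J(x,\Pi,\bar F)$. On a cell $Q$ we have $|T|\le Cd_Q$. I claim that
\begin{equation}\label{cell}
\Big|\int_QT\Big|\le C\big(|Q|d_Q^2+|Q|^2d_Q\big).
\end{equation}
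Let $F_-\le F_+$ be the values of $F$ at the ends of $Q$. If $F_+>2F_-$, then $|T|\le CF_+\le Cd_Q^2$, which suffices. Otherwise, Taylor's formula gives
\[T=J_F(x,\Pi(x),\bar F)(F-\bar F)+O(d_Q^2).\]
The coefficient is Lipschitz in $x$ on $Q$ with a uniform constant, because $|\Pi'|\le CF_+\le2C\bar F$. Since $F-\bar F$ has mean zero on $Q$, \eqref{cell} follows.

We have $|Q|\le1/n$, $|Q|d_Q^2\le n^{-3}$ and $\sum_Qd_Q=1$. So $W(x)=\int_0^xT$ is $O(n^{-2})$ at the ends of cells. Inside $Q$ it is $O(n^{-2}+|Q|d_Q)$, whence $\int_0^{x_0}|W|=O(n^{-2})$. Finally,
\[|\Pi-\hat\Pi|(x)\le|W(x)|+C\int_0^x|\Pi-\hat\Pi|.\]
Gronwall's inequality gives $|\Pi-\hat\Pi|(x_0)\le|W(x_0)|+C\int_0^{x_0}|W|=O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
By adding moments, we may assume that $n$ is large.

\emph{Hidden bumps.} Given a compact interval $I$, split it into $2n$ cells $[x_i,x_i+h]$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ and put
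\[\Psi(x)=\sum_{i=1}^{2n}z_i\psi((x-x_i)/h),\qquad z\in[-1,1]^{2n}.\]
The perturbations below are linear in $z$. The vectors $z$ that leave the $n$ moments unchanged form a nonempty polytope. Choose a vertex. At least $n$ of its coordinates are $\pm1$, since otherwise the $n$ linear constraints would allow a move in both directions within the remaining coordinates.

\emph{Ordered auctions.} Use the ordered setup with $r=1$. Take $A=\delta h^3\Psi''$, where the constant $\delta>0$ is small enough to make the perturbation admissible for every $n$. Then $|A|\le Ch$ and $\int A^2\ge ch^2$.

The difference $\Pi_1=\Pi-\Pi_0$ vanishes at $\min I$, and it is $O(h)$ on $I$ by Gronwall's inequality. Expanding \eqref{ode} around $(\Pi_0,F_0)$ gives
\[\Pi_1(x)=\int_{\min I}^x\exp\Big(\int_t^xJ_\Pi\Big)\Big[J_FA+\tfrac12J_{FF}A^2+O\big(|A\Pi_1|+\Pi_1^2+|A|^3\big)\Big]dt.\]
One integration by parts shows that the term linear in $A$ is $O(h^2)$. So $\Pi_1=O(h^2)$ and the remainder is $O(h^3)$. At $x=x^\dagger$, two integrations by parts show that the linear term is $O(h^3)$. Since $J_{FF}$ does not vanish on $I$, we get $|\Pi_1(x^\dagger)|\ge ch^2$. The bid of $\theta^\dagger$ therefore moves by at least $cn^{-2}$.

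\emph{Unordered auctions: the perturbation.} Use the unordered setup. Let $\sigma$ and $y$ belong to $g_0$, and put $\lambda^\circ=y(\theta^\circ)$. Since $\nabla y=\nabla k/(1-\sigma'k_s)$, the pair $(y,m)$ gives coordinates near $\theta^\circ$. For $\lambda$ near $\lambda^\circ$ and small $e$, the set $\{k(\sigma(\lambda)+e,\cdot)\le\lambda\}$ is locally $\{y\le Y(\lambda,e,m)\}$. Here $Y$ is smooth, with
\[Y(\lambda,0,m)=\lambda,\qquad Y_e(\lambda,0,m)=\frac{-k_s}{1-\sigma'(\lambda)k_s}.\]
The last expression is strictly monotone in $k_s$. By the independence of $\nabla k$ and $\nabla k_s$, the value of $k_s$ varies along $\{y=\lambda^\circ\}$. So $Y_e(\lambda^\circ,0,\cdot)$ is not constant.

We can therefore choose smooth functions $\chi_1(m),\chi_2(m)$, supported in the coordinate patch, and a small compact interval $I$ around $\lambda^\circ$, such that
\[\int\chi_1=1,\qquad\int\chi_2=0,\qquad R_2>0\text{ on }I,\]
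where $R_i(\lambda)=\int Y_e(\lambda,0,m)\chi_i(m)\,dm$. Fix $\theta^\dagger\in\Omega$ with $y(\theta^\dagger)>\max I$. Set
\[A_1=\delta h^2\Psi',\qquad A_2=\delta h\Psi,\qquad\phi\,d\theta=\sum_{i=1}^2A_i'(y)\chi_i(m)\,dy\,dm.\]
From here on, constants do not depend on $\delta$ or $h$. The number $\delta$ will be small and fixed, and $n$ is so large that $h\le\delta^2$. We have
\[|A_i|\le C\delta h,\quad|A_i'|\le C\delta,\quad|A_i''|\le C\delta/h,\quad A_2'=A_1/h,\quad\int A_1^2\ge c\delta^2h^2.\]
In particular, $\phi$ is admissible for small $\delta$.

For small $e$ and $\lambda$ near $I$, we have $\Delta(\lambda,e)=\sum_i\int A_i(Y(\lambda,e,m))\chi_i(m)\,dm$. For other $\lambda$, the support of $\phi$ lies on one side of the level set, and $\Delta=0$. Taylor's formula gives, for all $\lambda$,
\begin{equation}\label{delta}
\Delta(\lambda,e)=A_1+e\,(R_1A_1'+R_2A_1/h)+O(\delta e^2/h),
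\end{equation}
where the terms containing $A_1$ or $A_1'$ are zero outside $I$.

\emph{Unordered auctions: the equilibrium response.} Let $\sigma+e$ be the curve for $g=g_0+\phi$. By \eqref{den}, the left side of \eqref{logid} has derivative at most $-1/(2\lambda)$ in $e$. At $e=0$ it is $O(|A_1|)$. So $|e|\le C(|Z|+|A_1|)$, and Gronwall's inequality gives $e,Z=O(\delta h)$. Combining \eqref{comp} and \eqref{delta},
\begin{equation}\label{main}
ae+bZ=A_1+e\,(R_1A_1'+R_2A_1/h)+O(\delta^3h).
\end{equation}

Insert this in \eqref{green}. Since $A_1=hA_2'$, integration by parts shows that the first term contributes $O(\delta h^2)=O(\delta^3h)$. The other terms are $O(\delta^2h)$. So $Z=O(\delta^2h)$, and \eqref{main} gives $e=A_1/a+O(\delta^2h)$. Substituting once more, for $\lambda>\max I$,
\[Z(\lambda)=\int_I\frac{G(\lambda,t)}{a(t)}\Big(R_1A_1A_1'+\frac{R_2A_1^2}{h}\Big)dt+O(\delta^3h).\]
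The first part of the integral is $O(\delta^2h^2)$ by integration by parts. The second is at least $c\delta^2h$. For $\lambda>\max I$, equation \eqref{main} reads $ae=-bZ+O(\delta^3h)$. Fixing $\delta$ small enough, we conclude that
\[e(\lambda)\le-c\delta^2h\qquad\text{for all }\lambda>\max I.\]

Let $s$ and $s'$ be the bids of $\theta^\dagger$ at $g_0$ and at $g$, and put $\lambda'=k(s',\theta^\dagger)$. If $\lambda'\le\max I$, then \eqref{lip} gives $|s'-s|\ge(y(\theta^\dagger)-\max I)/L$, a positive constant. Otherwise, consider the Lipschitz function $t\mapsto t-\sigma(k(t,\theta^\dagger))$. It vanishes at $s$ and equals $e(\lambda')$ at $s'$. In both cases $|s'-s|\ge c/n$.

Finally, by Lemma \ref{priors}, all priors used in this proof lie in $\G_1$ and have unique equilibria.
\end{proof}

\end{document}
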